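\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}

\title[Sums of smooth graphons on the unit interval]
{How many smooth graphons on $[0,1]$ are needed to represent
a smooth graphon in several dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\oi{\ensuremath{[0,1]}}
\newcommand\Hol[1]{\text{H\"older$(#1)$}}
\newcommand\ga{\alpha}
\newcommand\gb{\beta}
\newcommand\gam{\gamma}
\newcommand\gd{\delta}
\newcommand\eps{\varepsilon}
\newcommand\gf{\varphi}
\newcommand\cS{\mathcal S}
\newcommand\cD{\mathcal D}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cG{\mathcal G}
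\newcommand\cZ{\mathcal Z}
\newcommand\bbR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\dd{\,\mathrm d}

\begin{document}

\begin{abstract}
Janson and Olhede showed that even a polynomial graphon on $\oi^d$ need not
be equivalent to a graphon on $\oi$ with H\"older exponent above $1/d$. We
study what is gained by combining several graphons on $\oi$, each with its
own uniform latent variable.

Let $d\ge2$ and $\ga>1$. Every \Hol{\ga} graphon on $\oi^d$ that is bounded
away from $0$ and $1$ is exactly a mixture of $O(\log(1/\eps))$ graphons on
$\oi$ that are \Hol{\ga/d-\eps}. This order is optimal as $\eps\to0$, even if
signed terms are allowed. In particular, finitely many terms cannot in
general attain the exponent $\ga/d$.

For graphons that may take the values $0$ and $1$, the same upper bound holds
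for sums of graphons when $\ga\le2$. For $d\ge4$, however, there is a
polynomial graphon that is not a finite sum of graphons on $\oi$ with any
exponent above $2/(d-1)$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{graphon} on a probability space $(\cS,\mu)$ is a symmetric measurable
function $W:\cS^2\to\oi$. It defines a random graph $G(n,W)$, in which the
vertices receive independent latent variables with law $\mu$ and $W$ gives
the edge probabilities \cite{Lovasz}. Much of the theory of graphon
estimation assumes that $\cS=\oi$ and that $W$ is H\"older continuous
\cite{WO,GLZ,KTV}. Many models used in practice have several latent
coordinates instead \cite{Hoff}.

Janson and Olhede \cite{JO} compared the two settings. For $\ga\le1$ they
proved that a \Hol{\ga} graphon on $\oi^d$ is equivalent to a \Hol{\ga/d}
graphon on $\oi$, and that this exponent is optimal. They also found that
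smoothness beyond Lipschitz can be lost completely: the dot product graphon
has no representation on $\oi$ with exponent above $1/d$. In other respects
such smoothness is not lost. Low rank approximation, and hence the error
bound for spectral estimators, is governed by the ratio $\ga/d$ for every
$\ga$ \cite{Xu}.

The dot product graphon is a sum of $d$ polynomial graphons on $\oi$, one for
each coordinate. It is therefore natural to ask whether every smooth graphon
can be assembled from finitely many one-dimensional graphons without this
loss, and how many are needed. For $\ga>1$ and graphons bounded away from $0$
and $1$, we show that every exponent below $\ga/d$ can be reached. The number
of terms needed to come within $\eps$ of $\ga/d$ is of exact order
$\log(1/\eps)$ in the worst case (Theorem~\ref{T1}). Thus the exponent $\ga/d$
is attained with one term when $\ga\le1$, and in general with no finite number
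of terms when $\ga>1$. The lower bound holds for one explicit graphon, and
the latent variables of the terms may be adapted to it in any measurable way.

If the graphon has zeros, then the requirement that the terms be nonnegative
matters. It costs nothing up to $\ga=2$ (Theorem~\ref{T2}), but for $d\ge4$ it
creates a second barrier, at an exponent between $2/d$ and $2/(d-1)$
(Example~\ref{E3}).

Our question is a graphon analogue of the superposition problems that grew
out of Hilbert's thirteenth problem \cite{Kolmogorov}, where the ratio of
dimension to smoothness was singled out by Vitushkin, see \cite{Vitushkin}.
The closest published result that we know there is due to Schmidt-Hieber
\cite{SH}. By interleaving binary digits and placing the result in a Cantor
set, he transfers H\"older smoothness of order $\ga\le1$ to a function of one
variable, and he notes that his construction gains nothing from higher
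smoothness. We use both of these devices. That sums over several partitions
can approximate better than a single partition is known in approximation
theory \cite{DR}. In the graphon problem, each term must in addition use the
same latent variable at both ends of an edge, this variable must be exactly
uniform, and the values of the term should be probabilities.

Statistically, the results show that a smooth network model in any dimension,
with edge probabilities bounded away from $0$ and $1$, is exactly a model
with finitely many layers, each satisfying the usual assumption on $\oi$. In
particular, if $\gb\le1$ and $\gb<\ga/d$, then a mixture of a fixed number of
block models, each with $k$ equal blocks, approximates it uniformly within
$O(k^{-\gb})$.

\section{Notation and main results}

Let $\ga>0$ and $p:=\lceil\ga\rceil-1$. A function on a cube is \Hol{\ga} if
it is $p$ times continuously differentiable and its derivatives of order $p$
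satisfy a H\"older condition with exponent $\ga-p\in(0,1]$. These functions
form a Banach space with the usual norm. Cubes carry Lebesgue measure.

A \emph{kernel} is a bounded symmetric measurable real function of two
variables, and $U^\gf(s,s'):=U(\gf(s),\gf(s'))$ denotes a pull-back. Let $W$
be a kernel on $\oi^d$. We say that $W$ is a \emph{sum} of the kernels
$W_1,\dots,W_m$ on $\oi$ if there are a probability space $\cS$ and
measure-preserving maps $X:\cS\to\oi^d$ and $\gf_j:\cS\to\oi$ such that
\begin{equation}\label{sum}
 W^X=\sum_{j=1}^m W_j^{\gf_j}\qquad\text{a.e.\ on }\cS^2.
\end{equation}
The variables $\gf_1,\dots,\gf_m$ need not be independent. For a graphon $W$
it makes no difference if we ask only that the right-hand side be equivalent
to $W$. Indeed, that side is pulled back from $\oi^m$ with a Borel measure,
and equivalent graphons on Borel spaces have a common pull-back
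\cite[Section 8]{Janson}. Thus $m=1$ is the case studied in \cite{JO}.

We say that $W$ is a \emph{mixture} of the graphons $W_1,\dots,W_m$ if it is a
sum of $p_1W_1,\dots,p_mW_m$ for a probability vector $(p_j)$. Then $G(n,W)$
is obtained by letting each pair of vertices choose an index $j$ with
probability $p_j$, and then connect according to $W_j$. If $W$ is a sum of
graphons $W_j$, then the edges of $G(n,W)$ can be coloured so that colour $j$
forms a copy of $G(n,W_j)$.

\begin{theorem}\label{T1}
Let $d\ge2$ and $\ga>1$. There are positive constants $c$ and $C$, depending
only on $d$ and $\ga$, such that the following hold for all
$\eps\in(0,\ga/d)$, with $\gb:=\ga/d-\eps$.
\begin{enumerate}
\item[(i)] Every \Hol{\ga} graphon $W$ on $\oi^d$ is a sum of at most
$C\log(2+1/\eps)$ kernels on $\oi$ that are \Hol{\gb}. If
$\gd\le W\le1-\gd$ for some $\gd>0$, then $W$ is a mixture of at most
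$C_\gd\log(2+1/\eps)$ graphons on $\oi$ that are \Hol{\gb}, where $C_\gd$
depends only on $d$, $\ga$ and $\gd$.
\item[(ii)] There is a \Hol{\ga} graphon on $\oi^d$, independent of $\eps$
and with values in $[\frac14,\frac34]$, that is not a sum of fewer than
$c\log(1/\eps)$ kernels on $\oi$ that are \Hol{\gb}. In particular, it is not
a finite sum of \Hol{\ga/d} kernels on $\oi$.
\end{enumerate}
\end{theorem}

Up to $\ga=2$, nonnegative terms can be obtained without any assumption on
the values of the graphon.

\begin{theorem}\label{T2}
Let $d\ge2$, $1<\ga\le2$ and $0<\eps<\ga/d$. Every \Hol{\ga} graphon on
$\oi^d$ is a sum of at most $C\log(2+1/\eps)$ graphons on $\oi$ that are
\Hol{\ga/d-\eps}, where $C$ depends only on $d$ and $\ga$.
\end{theorem}

By Theorem~\ref{T1}(ii), this order is also optimal. The claims made in the
following three examples are proved in Section~\ref{Spf}.

\begin{example}\label{E1}
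Let $\psi$ be a $C^\infty$ function with compact support in $(0,1)^d$ such
that $\psi(u)=u_1$ on $[\frac14,\frac34]^d$. Let $\cD_k$ be the set of dyadic
cubes $Q=2^{-k}(q+[0,1)^d)$, where $q\in\{0,\dots,2^k-1\}^d$. With
$\one:=(1,\dots,1)$, put
\[
 \psi_Q(x):=\psi(2^kx-q),\qquad
 \chi_Q(y):=\cos\bigl(2\pi(q+2^k\one)\cdot y\bigr).
\]
Define, for $x,y\in\bbR^d$,
\begin{equation}\label{V}
 V(x,y):=\sum_{k=1}^\infty k^{-2}2^{-\ga k}\sum_{Q\in\cD_k}\psi_Q(x)\chi_Q(y).
\end{equation}
The terms of the inner sum have disjoint supports, so this sum has \Hol{\ga}
norm $O(2^{\ga k})$. Hence, for small $a>0$,
\begin{equation}\label{WE1}
 W(x,y):=\tfrac12+aV(2x,2y)+aV(2y,2x)
\end{equation}
is a \Hol{\ga} graphon on $\oi^d$ with values in $[\frac14,\frac34]$. We claim
that it has the property in Theorem~\ref{T1}(ii).
\end{example}

\begin{example}\label{E2}
Let $d\ge2$, and consider the Gaussian graphon
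$W(x,y):=\frac12e^{-|x-y|^2}$ on $\oi^d$. By Theorem~\ref{T1}, for every
integer $r\ge1$ it is a finite mixture of \Hol{r} graphons on $\oi$. We claim
that if it is a sum of $m$ kernels on $\oi$ that are \Hol{r}, then
\[
 m\ge c_d\,r^{(d-1)/(d+1)},
\]
where $c_d>0$. In particular, it is not a finite sum of $C^\infty$ kernels on
$\oi$.
\end{example}

\begin{example}\label{E3}
Let $d\ge4$, and consider the polynomial graphon
\[
 W(x,y):=d^{-2}\bigl(|x-y|^2-\tfrac14\bigr)^2,\qquad x,y\in\oi^d.
\]
By Theorem~\ref{T2}, it is a finite sum of \Hol{\gb} graphons on $\oi$ for
every $\gb<2/d$. We claim that it is not such a sum for any $\gb>2/(d-1)$.
Thus Theorem~\ref{T2} does not extend to $\ga>2d/(d-1)$ when $d\ge4$, and the
mixture statement in Theorem~\ref{T1} does not extend to all graphons.
\end{example}

\section{Proofs}\label{Spf}

Unless their dependence is specified, constants in the proofs may depend on
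all fixed data, including the kernels, and may change from line to line.

For $b\ge2$, let $\Omega:=\{0,\dots,b-1\}^{\mathbb N}$ with the uniform product
measure, where $\mathbb N=\{1,2,\dots\}$. An \emph{$n$-cylinder} is a set of
sequences with prescribed first $n$ letters. A kernel $F$ on $\Omega$ is
\emph{$\gam$-regular} if its oscillation on every product of two
$n$-cylinders is at most $Cb^{-\gam n}$. Define $F_n$ by letting
$F_1+\dots+F_n$ be the infimum of $F$ on each such product. Then
\begin{equation}\label{Fn}
 F=\sum_{n\ge1}F_n,\qquad |F_n|\le Cb^{-\gam n},
\end{equation}
where $F_n$ is symmetric and depends only on the first $n$ letters of its
arguments. If $F\ge0$, then all $F_n\ge0$.

Write $x\in\oi^d$ as $\sum_{k\ge1}2^{-k}x[k]$ with $x[k]\in\{0,1\}^d$, and
regard $x[k]$ as one of $b=2^d$ letters. An \emph{ordering} is a bijection
$\pi:\mathbb N\to\mathbb N$. It defines a measure-preserving map
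$x\mapsto x^\pi:=(x[\pi(1)],x[\pi(2)],\dots)$ to $\Omega$.

We first split $W$ into regular kernels. The natural ordering reveals the
digits of $x$ too slowly for a linear function. We therefore also use
orderings that read a sparse set of digits in advance.

\begin{lemma}\label{L1}
Let $\ga>1$, $0<\eps<\ga/d$ and $\gd>0$, and let $W$ be a \Hol{\ga} kernel on
$\oi^d$. There are $\gam\in(\ga/d-\eps,\ga/d)$, orderings $\pi_1,\dots,\pi_r$
with $r\le C(d,\ga)\log(2+1/\eps)$, and $\gam$-regular kernels
$F^1,\dots,F^r$ such that
\begin{equation}\label{split}
 W(x,y)=\sum_{i=1}^rF^i(x^{\pi_i},y^{\pi_i})
\end{equation}
and $\sum_i\norm{F^i}_\infty\le\norm W_\infty+\gd$. If $\ga\le2$ and $W\ge0$,
then the last inequality may be replaced by the condition that all $F^i\ge0$.
\end{lemma}

\begin{proof}
We regard $W$ as a function of two digit sequences. We may ignore symmetry,
since each $F^i$ can be averaged with its transpose at the end. Let
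$p:=\lceil\ga\rceil-1$. On a dyadic cube of side $2^{-n}$ in $\oi^{2d}$ we use
the local coordinates
\begin{equation}\label{local}
 z=\sum_{\ell\ge1}2^{-\ell}\bigl(x[n+\ell],y[n+\ell]\bigr)\in\oi^{2d}.
\end{equation}

\emph{Step 1: piecewise polynomials.}
On each dyadic cube of side $2^{-n}$, let $P_n$ be the Taylor polynomial of
$W$ of degree $p$ at the lower corner. Then $|W-P_n|\le C2^{-\ga n}$. Fix a
large $n_0$, and let $H$ be the step function formed by the constant terms of
$P_{n_0}$. Put $f_{n_0}:=P_{n_0}-H$, and $f_n:=P_n-P_{n-1}$ for $n>n_0$. Then
\begin{equation}\label{fn}
 W=H+\sum_{n\ge n_0}f_n,\qquad \norm H_\infty\le\norm W_\infty.
\end{equation}
On each cube of side $2^{-n}$, the function $f_n$ is a polynomial in $z$ of
degree at most $p$. Its coefficients are bounded by $a_n$, where
$a_{n_0}=C2^{-n_0}$ and $a_n=C2^{-\ga n}$ for $n>n_0$, with $C$ independent of
$n_0$.

For the last assertion of the lemma we use another expansion \eqref{fn}, with
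$H=0$ and $n_0=1$. Suppose inductively that $G:=W-\sum_{k<n}f_k\ge0$ on a
closed dyadic cube $R$ of side $h=2^{-n}$, and that $G-W$ is affine there. The
interval $\partial_iG(R)$ has length at most $Ch^{\ga-1}$. Let $c_i$ be its
point nearest to $0$, and put
\[
 g:=h\sum_{c_i>0}c_iz_i+h\sum_{c_i<0}|c_i|(1-z_i),\qquad
 f_n:=g+\min_R(G-g).
\]
The function $G-g$ is nondecreasing in $z_i$ if $c_i>0$, and nonincreasing if
$c_i<0$. Its minimum is therefore attained at a point where $g=0$, and is
nonnegative. Moreover $|\partial_i(G-g)|\le Ch^{\ga-1}$, so
$0\le G-f_n\le Ch^\ga$, and the induction continues. Since $0\le f_n\le G$, we
see that $f_n$ is a combination of $1$, $z_i$ and $1-z_i$ with coefficients in
$[0,a_n]$, where $a_n=C2^{-\ga n}$.

\emph{Step 2: expansion in digits.}
Let $M:=\lceil2p\ga\rceil$. Substitute \eqref{local} in $f_n$ and multiply
out. Each resulting term involves at most $p$ digit positions after $n$. Group
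the terms according to the largest such position $n+\ell$, and the set $I$ of
residues modulo $M$ of these positions. Constant terms have $\ell=0$ and
$I=\emptyset$. This gives
\begin{equation}\label{fnl}
 f_n=\sum_{\ell\ge0}\sum_{|I|\le p}f_{n,\ell,I},\qquad
 |f_{n,\ell,I}|\le Ca_n2^{-\ell}.
\end{equation}
The function $f_{n,\ell,I}$ depends only on the positions up to $n$, and on
those up to $n+\ell$ with residue in $I$. In the nonnegative case we expand
$1-z_i$ in the complementary digits, so that all $f_{n,\ell,I}\ge0$.

\emph{Step 3: the orderings.}
Let $\theta$ be the largest power of $2$ with $\theta\le\eps d/\ga$, and let
$\Lambda$ be the smallest power of $2$ with $\Lambda\ge2\ga$. For each power
of two $\lambda\in[2\theta,\Lambda]$ and each $I$ with $|I|\le p$, the sets
\[
 S_t:=\{k\le t\}\cup\{k\le(1+\lambda)t: k\bmod M\in I\},\qquad t\in\mathbb N,
\]
increase to $\mathbb N$ and satisfy $|S_t|\le t+\lambda t/(2\ga)+p$. Choose an
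ordering $\pi_{\lambda,I}$ in which every $S_t$ is an initial segment. Together
with the natural ordering, this gives at most $C(d,\ga)\log(2+1/\eps)$
orderings. Assign $H$ to the natural ordering, and assign $f_{n,\ell,I}$ as
follows.
\begin{itemize}
\item If $\ell\le\theta n$, use the natural ordering. The term depends on the
first $n+\ell\le(1+\theta)n$ letters.
\item If $\lambda n/2<\ell\le\lambda n$ for one of the above $\lambda$, use
$\pi_{\lambda,I}$. The term depends on the positions in $S_n$, and
$|S_n|\le n+\ell/\ga+p$.
\item If $\ell>\Lambda n$, use $\pi_{\Lambda,I}$. The term depends on the
positions in $S_t$ for $t=\lceil(n+\ell)/(1+\Lambda)\rceil\ge n$. Since
$1+\Lambda/(2\ga)\le\Lambda/\ga$, we have $|S_t|\le(n+\ell)/\ga+C$.
\end{itemize}
In every case, the term depends only on the first
$(1+\theta)(n+\ell/\ga)+C$ letters of its ordering.

Let $F^i$ be the sum of the terms assigned to the $i$th ordering. By
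\eqref{fnl}, its oscillation on a product of $t$-cylinders is at most
\[
 C\sum_{\ga n+\ell>\ga(t-C)/(1+\theta)}2^{-\ga n-\ell}
 \le C(t+1)2^{-\ga t/(1+\theta)},
\]
where $C$ may depend on $n_0$. Hence $F^i$ is $\gam$-regular for every
$\gam<\ga/(d(1+\theta))$, and this bound exceeds $\ga/d-\eps$. Finally, for
the first expansion in Step 1 we have
$\sum_i\norm{F^i}_\infty\le\norm W_\infty+C2^{-n_0}$ with $C$ independent of
$n_0$, and we take $n_0$ large.
\end{proof}

A regular kernel can be placed on a Cantor set and extended smoothly across
the gaps. A uniform latent variable must put some vertices in the gaps, where
the kernel takes incorrect values. In the next lemma these errors are
cancelled by extrapolation.

\begin{lemma}\label{L2}
Let $F$ be a $\gam$-regular kernel on $\Omega$, let $0<\gb<\gam$, and let
$M\ge2$ be an integer. Then $F=\sum_jU_j^{\gf_j}$ with at most $4^M$ terms,
where the $\gf_j:\Omega\to\oi$ are measure-preserving, the $U_j$ are \Hol{\gb}
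kernels on $\oi$, and
\[
 \sum_j\norm{U_j}_\infty\le\Bigl(1+\frac4{M-1}\Bigr)\norm F_\infty.
\]
\end{lemma}

\begin{proof}
Choose $\rho<1/b$ with $b^{-\gam}<\rho^\gb$. Starting from $\oi$, repeatedly
replace each interval by $b$ equally spaced subintervals of relative length
$\rho$, keeping its endpoints. Let $\cC$ be the resulting Cantor set and
$\zeta:\Omega\to\cC$ its natural coding.

Fix a $C^\infty$ function $\sigma:\oi\to\oi$ that is $0$ near $0$ and $1$ near
$1$. For $t\in\cC$, let $\nu_t$ be the point mass at $\zeta^{-1}(t)$. For
$t=(1-u)t_0+ut_1$ in a gap $(t_0,t_1)$ of $\cC$, let
$\nu_t:=(1-\sigma(u))\nu_{t_0}+\sigma(u)\nu_{t_1}$. Put
\[
 K(t,t'):=\iint F\dd\nu_t\dd\nu_{t'}.
\]
Then $K^\zeta=F$ and $\norm K_\infty\le\norm F_\infty$.

Since $\Omega$ has no atoms, it carries two independent random variables
$\iota$ and $T$, uniform on $\{1,\dots,2M\}$ and on $\oi$. For a nonempty
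$S\subseteq\{1,\dots,2M\}$, let $Z_S:=T$ if $\iota\in S$, and $Z_S:=\zeta$
otherwise. The law of $Z_S$ has no atoms, and has density $|S|/(2M)$ on the
gaps. Its distribution function $\Phi_S$ is therefore a homeomorphism of
$\oi$, affine on each gap, and $\gf_S:=\Phi_S(Z_S)$ is uniform. Let
$K_S(t,t'):=K(\Phi_S^{-1}(t),\Phi_S^{-1}(t'))$.

We check that $K_S$ is \Hol{\gb}. For an $n$-cylinder $w$, the function
$t\mapsto\nu_{\Phi_S^{-1}(t)}(w)$ equals $1$ on an interval, falls to $0$ along
rescaled copies of $\sigma$ in the adjacent gaps, and vanishes elsewhere.
These gaps have length at least $c\rho^n$. For fixed $n$, at most two of these
functions are nonzero near any point. Hence the contribution of $F_n$ in
\eqref{Fn} to $K_S$ is $C^\infty$, with derivatives of order $i$ bounded by
$C_ib^{-\gam n}\rho^{-in}$. Its \Hol{\gb} norm is thus at most
$Cb^{-\gam n}\rho^{-\gb n}$, which is summable.

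For fixed $\xi,\xi'\in\Omega$, with $\iota=\iota(\xi)$ and
$\iota'=\iota(\xi')$, we have
\begin{equation}\label{err}
 K_S^{\gf_S}(\xi,\xi')=F(\xi,\xi')+A\one\{\iota\in S\}
 +A'\one\{\iota'\in S\}+A''\one\{\iota,\iota'\in S\},
\end{equation}
where $A,A',A''$ do not depend on $S$. The weights
\[
 w_1:=\frac{2M^2}{(M-1)(2M-1)},\qquad w_M:=-\frac2{M-1},\qquad
 w_{2M}:=\frac1{2M-1}
\]
satisfy $\sum w_k=1$, $\sum kw_k=\sum k^2w_k=0$ and $\sum|w_k|=1+4/(M-1)$. The
probability that a uniform $k$-element subset contains one given element, or
two, is a polynomial in $k$ of degree at most $2$ without constant term. Hence
\eqref{err} gives
\[
 F=\sum_{k\in\{1,M,2M\}}w_k\binom{2M}{k}^{-1}\sum_{|S|=k}K_S^{\gf_S}.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(i)]
The first assertion follows from Lemmas \ref{L1} and \ref{L2} with $M=2$. For
the second, apply Lemma~\ref{L1} to $W-\frac12$ with $\gd/2$ in place of
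$\gd$, and choose $M$ so that $(1+4/(M-1))(1-\gd)\le1$. We obtain
$W-\frac12=\sum_jU_j^{\gf_j}$ with $A:=\sum_j\norm{U_j}_\infty\le\frac12$. We
may assume that $A>0$, and discard the zero terms. Then $W$ is the mixture,
with weights $p_j:=\norm{U_j}_\infty/A$, of the graphons $\frac12+U_j/p_j$.
\end{proof}

When the graphon has zeros, we cannot use cancellation. Instead we share each
$F_n$ among three terms, in such a way that any vertex may be absent from any
one of them.

\begin{lemma}\label{L3}
Let $F\ge0$ be a $\gam$-regular kernel on $\Omega$, and let $0<\gb<\gam<1$.
Regarded as a kernel on $\Omega\times\oi$, $F$ equals
$\sum_{j=1}^3U_j^{\gf_j}$ a.e., where the $\gf_j:\Omega\times\oi\to\oi$ are
measure-preserving and the $U_j\ge0$ are \Hol{\gb} kernels on $\oi$.
\end{lemma}

\begin{proof}
Grouping letters into blocks preserves $\gam$-regularity. We may thus assume
that $b$ is so large that $b^{-\gam}<\rho^\gb$, where $\rho:=1/(18b)$.

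Define symmetric bilinear forms $B_1,B_2,B_3$ on $\bbR^3$ by
\[
 B_j(e_i,e_l):=\frac{\one\{j\notin\{i,l\}\}}{3-|\{i,l\}|}.
\]
On pairs of probability vectors they are nonnegative and sum to $1$. Also
$B_j(e_j,\cdot)=0$. Let $\cZ$ be the compact space of pairs $z=(\xi,a)$, where
$\xi\in\Omega$ and $a$ is a sequence of pairs $a_n=(i_n,l_n)\in\{1,2,3\}^2$.
Put
\[
 u_n(\xi):=\sum_{k\ge1}\xi_{n+k}b^{-k},\qquad
 p_n(z):=(1-u_n(\xi))e_{i_n}+u_n(\xi)e_{l_n},
\]
and, with $F_n$ as in \eqref{Fn},
\[
 K_j(z,z'):=\sum_{n\ge1}F_n(\xi,\xi')B_j\bigl(p_n(z),p_n(z')\bigr).
\]
Then $K_j\ge0$ and $\sum_jK_j(z,z')=F(\xi,\xi')$.

We choose $a$ at random, independently of $\xi$, as follows. Pick $n\ge0$
with probability $2^{-n-1}$, pick $i\in\{1,2,3\}$ and $a_1,\dots,a_n$
uniformly and independently, and let $a_k:=(i,i)$ for $k>n$.

Fix $j$, put $v(z):=K_j(z,\cdot)\in C(\cZ)$, and let $\nu$ be the law of
$v(z)$. It suffices to find a \Hol{\gb} curve $\tilde g:\oi\to v(\cZ)$ that
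maps Lebesgue measure to $\nu$. Indeed, the transfer theorem
\cite[Theorem 6.10]{Kallenberg} then gives, using further independent
randomness, a uniform $\gf_j$ with $\tilde g(\gf_j)=v(z)$ a.s. By symmetry,
$K_j(z,z')$ is a function of $v(z)$ and $v(z')$ that is $1$-Lipschitz in each.
Composing this function with $\tilde g$ in both variables gives $U_j$. All the
auxiliary randomness can be taken from the factor $\oi$.

If $z$ and $z'$ agree in the first $n$ places, then
$|u_k(\xi)-u_k(\xi')|\le b^{k-n}$ for $k\le n$. Since $\gam<1$, it follows that
\begin{equation}\label{vosc}
 \norm{v(z)-v(z')}_\infty
 \le C\sum_{k\le n}b^{-\gam k}b^{k-n}+C\sum_{k>n}b^{-\gam k}\le Cb^{-\gam n}.
\end{equation}
A \emph{node} of level $|\omega|=n\ge0$ is a word
$\omega=(\xi_k,a_k)_{k\le n}$; it has $9b$ children. If $z$ begins with
$\omega$ and $a_k=(j,j)$ for all $k>n$, then $v(z)$ depends only on $\omega$
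and on $u=u_n(\xi)$, and is affine in $u$. This defines a segment
$\Sigma_\omega:\oi\to v(\cZ)$. Let $\nu_\omega$ be the image of Lebesgue
measure under $\Sigma_\omega$. Since $u_n(\xi)$ is uniform and independent of
$\xi_1,\dots,\xi_n$, the choice of $a$ gives
\begin{equation}\label{nulow}
 \nu\ge\frac16\sum_\omega\rho^{|\omega|}\nu_\omega.
\end{equation}

Consider the child of $\omega$ with last letter $(r,(i,l))$. The initial point
of its segment does not depend on $l$. For $l=j$, its final point is
$\Sigma_\omega((r+1)/b)$. Hence any two of the initial points of
$\Sigma_\omega$ and of its children's segments are joined by a path with a
bounded positive number of \emph{pieces}. Here a piece is the segment of a
child, or one of the $b$ equal parts of $\Sigma_\omega$, in either direction.

Associate $\oi$ with the empty node. Inside the interval of $\omega$, which
has length $\rho^{|\omega|}$, place the intervals of its children so that they
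leave $9b+1$ equal gaps, including one at each end. We define curves $g_n$
such that $g_n=\Sigma_\omega(0)$ on the interval of each node $\omega$ of level
$n$. The curve $g_{n+1}$ agrees with $g_n$ outside these intervals. In each
new gap it joins the prescribed end values by a path as above, spending equal
times on the pieces and traversing them affinely.

By \eqref{vosc}, $g_{n+1}-g_n$ is bounded by $Cb^{-\gam n}$ and has Lipschitz
constant at most $Cb^{-\gam n}\rho^{-n}$. Its \Hol{\gb} norm is thus at most
$Cb^{-\gam n}\rho^{-\gb n}$, and $g_n$ converges to a \Hol{\gb} curve $g$. The
image of $g$ contains every $\Sigma_\omega(0)$, so by \eqref{vosc} it equals
$v(\cZ)$.

The gaps have total length $1$. Hence the image of Lebesgue measure under $g$
is at most $C\sum_\omega\rho^{|\omega|}\nu_\omega$, which is at most $C'\nu$ by
\eqref{nulow}. Subtract $1/C'$ times this image from $\nu$, and lift the
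remainder to $\oi$ by the Borel map $v\mapsto\min g^{-1}(v)$. It follows that
$\nu$ is the image under $g$ of a probability measure that dominates $1/C'$
times Lebesgue measure. The quantile function $q$ of this measure is
Lipschitz, and we take $\tilde g:=g\circ q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Use the nonnegative case of Lemma~\ref{L1}. Since $\gam<\ga/d\le1$,
Lemma~\ref{L3} applies to each $F^i$. This yields \eqref{sum} on
$\cS=\oi^d\times\oi$, with $3r$ nonnegative terms. Each term is at most
$W^X\le1$ a.e. Since $W_j$ is continuous and $\gf_j$ is uniform, $W_j$ is a
graphon.
\end{proof}

We turn to the lower bound. Divide $\oi^d$ and $\oi$ into the same large
number of cells. For each term we count the bits needed to specify the cell
of $\gf_j$, given the cell of the true position. To reproduce the part of $W$
that lies $\ell$ dyadic scales above the cells, the counts that are $O(\ell)$
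must add up to at least a constant times $\ell$. A single term can contribute
in this way to only a bounded number of dyadic ranges of $\ell$.

\begin{proof}[Proof of claim in Example~\ref{E1}, and of Theorem~\ref{T1}(ii)]
Let $W$ be given by \eqref{WE1}, and suppose that \eqref{sum} holds with
\Hol{\gb} kernels, where $\gb=\ga/d-\eps$. Put
$\kappa:=\frac12\min(\ga-1,1)$. Since $m\ge1$, it suffices to treat small
$\eps$. We assume that $\eps<\kappa/(64d)$, so that
\begin{equation}\label{kappa}
 d\min(\gb,1)\ge1+\kappa.
\end{equation}
Let $\cS_0:=\{X\in[0,\frac12)^d\}$ and $\cS_1:=\{X\in[\frac12,1)^d\}$, each
with its normalized measure. We write $\PP$ and $\EE$ for probability and
expectation on $\cS_0$. There $x:=2X$ is uniform on $[0,1)^d$.

Let $L$ be a large integer and $N:=2^{dL}$, and divide $\oi$ into $N$ equal
intervals. For $s\in\cS_0$, let $R(s)\in\cD_L$ be the cube containing $x(s)$,
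and let $I_j(s)$ be the interval containing $\gf_j(s)$. Outside a null set,
define the integer $r_j(s)\ge0$ by
\begin{equation}\label{rj}
 2^{-r_j(s)}\le N\,\PP\bigl(R=R(s),\ I_j=I_j(s)\bigr)<2^{1-r_j(s)}.
\end{equation}
Each cube in $\cD_L$ has probability $1/N$. Hence, given $R$ and the value
$r_j=r$, there are at most $2^r$ possibilities for $I_j$.

For an integer $\ell$ with
\begin{equation}\label{range}
 8d\eps L/\kappa\le\ell\le L/2,
\end{equation}
let $J(s):=\{j:r_j(s)\le(d+4)\ell\}$ and
$Y_\ell(s):=\sum_{j\in J(s)}r_j(s)$. We shall show that, if $L$ is large, then
\begin{equation}\label{key}
 \PP(Y_\ell>\kappa\ell/4)\ge2^{-d-2}
 \qquad\text{for all $\ell$ in \eqref{range}.}
\end{equation}
In the proof of \eqref{key}, constants may depend on $m$, $\eps$ and the
$W_j$, but not on $L$ or $\ell$. Put
\[
 k:=L-\ell,\qquad n:=2^{dk},\qquad K:=2^\ell,\qquad B:=k^22^{d\eps k}.
\]
Then $N=nK^d$, and $B\le K^{\kappa/4}$ for large $L$ by \eqref{range}.

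\emph{Step 1: extracting one scale.}
On $\cS_0\times\cS_1$ the last term in \eqref{WE1} vanishes. The functions
$\chi_Q(2X)$, for all dyadic cubes $Q$, are orthogonal in $L^2(\cS_1)$, with
mean $0$ and squared norm $\frac12$. Define $g_j:\oi\to\bbR^{\cD_k}$ by
\[
 g_j(t)_Q:=2a^{-1}k^22^{\ga k}
 \bigl\langle W_j(t,\gf_j(\cdot)),\chi_Q(2X)\bigr\rangle_{L^2(\cS_1)}.
\]
We use the Euclidean norm on $\bbR^{\cD_k}=\bbR^n$. By Bessel's inequality,
$g_j$ has \Hol{\gb} norm at most $Ck^22^{\ga k}=CBn^\gb$. Let $Q=Q(s)\in\cD_k$
be the cube containing $x(s)$. By \eqref{sum} and \eqref{V}, for a.e.\
$s\in\cS_0$,
\begin{equation}\label{vec}
 \psi_Q(x(s))\,e_Q=\sum_{j=1}^m g_j(\gf_j(s)).
\end{equation}

\emph{Step 2: removing the coarse parts of the curves.}
Divide $\oi$ into $\lfloor n/(4m\lceil\gb\rceil)\rfloor$ equal intervals. The
derivatives of orders $0,\dots,\lceil\gb\rceil-1$ of all the $g_j$ at their
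left endpoints span a space of dimension at most $n/4$. Let $\Pi$ be the
orthogonal projection onto its orthogonal complement, and put
$G_j:=\Pi g_j$. Taylor's formula, applied also to $G_j'$ if $\gb>1$, gives
\begin{equation}\label{G}
 |G_j(t)|\le CB,\qquad
 |G_j(t)-G_j(t')|\le CB\bigl(n|t-t'|\bigr)^{\min(\gb,1)}.
\end{equation}
Since $\sum_Q(1-\Pi_{QQ})\le n/4$, at least half of the cubes $Q\in\cD_k$ have
$\Pi_{QQ}\ge\frac12$. Let $\cG$ be the event that $Q(s)$ is such a cube and
that $x(s)$ lies in the concentric cube of half the side. Then
$\PP(\cG)\ge2^{-d-1}$.

Let $t_I$ denote the left endpoint of $I$, and put $\tau:=BK^{-1-\kappa}$.
Apply $\Pi$ to \eqref{vec} and take the coordinate $Q=Q(s)$. By \eqref{G} and
\eqref{kappa},
\begin{equation}\label{coord}
 \Pi_{QQ}\,\psi_Q(x(s))=\sum_{j=1}^mG_j(t_{I_j(s)})_Q+O(\tau).
\end{equation}

\emph{Step 3: the terms outside $J(s)$ are negligible.}
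Let $\cE$ be the event that $|G_j(t_{I_j(s)})_{Q(s)}|>\tau$ for some
$j\notin J(s)$. Fix $j$ and one of the $N$ intervals $I$. By \eqref{G}, at most
$CB^2/\tau^2\le CK^3$ coordinates of $G_j(t_I)$ exceed $\tau$ in absolute
value. Each corresponding cube $Q$ contains $K^d$ cubes $R\in\cD_L$. By
\eqref{rj}, a pair $(R,I)$ with $r_j>(d+4)\ell$ has probability at most
$K^{-d-4}/N$. Summing over $j$ and $I$ gives
\begin{equation}\label{bad}
 \PP(\cE)\le C/K.
\end{equation}

\emph{Step 4: counting.}
Call $\bigl(R(s),J(s),(I_j(s))_{j\in J(s)}\bigr)$ the \emph{type} of $s$.
Outside $\cE$, the type determines the right-hand side of \eqref{coord} up to
$O(\tau)$. On $\cG$ we have $\Pi_{QQ}\ge\frac12$ and $\psi_Q(x)=2^kx_1-q_1$.
Hence, on $\cG\setminus\cE$, the type confines $x_1$ to an interval of length
\[
 C\tau2^{-k}=CBK^{-\kappa}2^{-L}\le CK^{-3\kappa/4}2^{-L}.
\]
The type also confines $x$ to the cube $R$, of side $2^{-L}$. Thus each type
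contributes at most $CK^{-3\kappa/4}/N$ to $\PP(\cG\setminus\cE)$.

By the observation after \eqref{rj}, there are at most
$N2^m(\ell+1)^mK^{\kappa/4}$ types with $Y_\ell\le\kappa\ell/4$. To see this,
choose first $R$, then $J$, then the values $r_j$ for $j\in J$, and finally the
intervals. With \eqref{bad}, we obtain
\[
 \PP\bigl(\cG\cap\{Y_\ell\le\kappa\ell/4\}\bigr)
 \le C/K+C(\ell+1)^mK^{-\kappa/2}.
\]
This tends to $0$ as $L\to\infty$, uniformly for $\ell$ in \eqref{range}, and
\eqref{key} follows.

\emph{Step 5: summing over scales.}
The variables $r_j$ do not depend on $\ell$. Summing over the powers of two
$\ell$ in \eqref{range}, we have pointwise
\[
 \sum_\ell\frac{Y_\ell}{\ell}
 =\sum_{j=1}^m\ \sum_{\ell\ge r_j/(d+4)}\frac{r_j}{\ell}\le2(d+4)m.
\]
For large $L$ there are at least $\log_2(\kappa/(32d\eps))$ such $\ell$, and
$\EE Y_\ell/\ell\ge\kappa2^{-d-4}$ for each of them by \eqref{key}. Therefore
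\[
 m\ge\frac{\kappa}{2^{d+5}(d+4)}\log_2\frac{\kappa}{32d\eps},
\]
which proves the lower bound. A \Hol{\ga/d} kernel is \Hol{\ga/d-\eps} for
every $\eps\in(0,\ga/d)$, so the last assertion of the theorem follows by
letting $\eps\to0$.
\end{proof}

For the Gaussian graphon we use the Remez inequality of Brudnyi and Ganzburg
\cite{BG}: if $P$ is a polynomial of degree at most $p$ on $\bbR^d$, and
$A\subseteq\oi^d$ has measure $v>0$, then
\begin{equation}\label{remez}
 \sup_{\oi^d}|P|\le(4d/v)^p\sup_A|P|.
\end{equation}

\begin{proof}[Proof of claim in Example~\ref{E2}]
Suppose that \eqref{sum} holds with \Hol{r} kernels. We may replace $\cS$ by
the support of the law of $(X,\gf_1,\dots,\gf_m)$ in $\oi^{d+m}$. By
continuity, \eqref{sum} then holds everywhere.

Let $p$ be the least integer with $D:=\binom{p+d}{d}\ge2mr$. For every integer
$n\ge1$ there is a compact set $E\subseteq\cS$ of measure at least $n^{-m}$ on
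which each $\gf_j$ stays in an interval of length $1/n$. The set $A:=X(E)$
also has measure at least $n^{-m}$. Let $x^1,\dots,x^D\in A$, and expand each
$W_j$ to degree $r-1$ in its first variable. This shows that the matrix
$\Gamma:=(W(x^i,x^l))_{i,l\le D}$ is within $O(n^{-r})$ of a matrix of rank at
most $mr\le D/2$. Hence
\begin{equation}\label{detup}
 \det\Gamma\le Cn^{-rD/2}.
\end{equation}

On the other hand, summing over multi-indices $\iota$,
\[
 2W(x,y)=\sum_\iota\frac{2^{|\iota|}}{\iota!}\,
 e^{-|x|^2}x^\iota\,e^{-|y|^2}y^\iota,
\]
and every term is positive semidefinite. Keeping only the $D$ terms with
$|\iota|\le p$ gives $\det\Gamma\ge c\Delta^2$, where
$\Delta:=\det\bigl((x^i)^\iota\bigr)_{i\le D,\,|\iota|\le p}$. This is a
nonzero polynomial of degree at most $p$ in each $x^i$. Applying
\eqref{remez} to one $x^i$ at a time, we find points of $A$ with
$|\Delta|\ge cn^{-mpD}$. Comparing with \eqref{detup} as $n\to\infty$ yields
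$r\le4mp$. Since $p\le C_d(mr)^{1/d}$, the claim follows.
\end{proof}

The last proof uses the estimate
$|\hat\sigma(\xi)|\le C|\xi|^{-(d-1)/2}$ for the surface measure $\sigma$ of a
sphere \cite[Chapter VIII]{Stein}, in the manner of Falconer's work on
distance sets \cite{Falconer}.

\begin{proof}[Proof of claim in Example~\ref{E3}]
Suppose that \eqref{sum} holds with \Hol{\gb} graphons, where $\gb>2/(d-1)$.
Since $d\ge4$, we may assume that $\gb\le1$. Let $0<\gd<1/8$ and
$\tau:=\gd^2/(d^2m)$. Consider the shells
\[
 A_0:=\{\tfrac12\le|z|\le\tfrac12+\gd'\},\qquad
 A_1:=\{\tfrac12+\gd\le|z|\le\tfrac12+2\gd\}
\]
in $\bbR^d$. We choose $\gd'\in(0,\gd)$ so small that $W(x,y)\le\tau/4$ when
$x-y\in A_0$. Note that $W(x,y)\ge m\tau$ when $x-y\in A_1$.

Approximate each $W_j$ within $\tau/4$ by a step function $V_j$ with
$N\le C\gd^{-2/\gb}$ steps in each variable, and put
$U_j:=\one\{V_j^{\gf_j}>\tau/2\}$. Since all terms in \eqref{sum} are
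nonnegative, every $U_j(s,s')$ vanishes a.e.\ where $X(s)-X(s')\in A_0$. At
least one of them equals $1$ a.e.\ where $X(s)-X(s')\in A_1$. Let $f_i$ be the
uniform probability density on $A_i$, and let $f:=f_1-f_0$. Then
\begin{equation}\label{shell}
 \sum_{j=1}^m\iint U_j(s,s')f\bigl(X(s)-X(s')\bigr)\dd\mu(s)\dd\mu(s')
 \ge4^{-d},
\end{equation}
because $\oi^d\cap(z+\oi^d)$ has measure at least $4^{-d}$ for $z\in A_1$.

Fix a Schwartz function $k_0$ whose Fourier transform is $1$ on the unit ball.
For $L\ge1$, put $k(z):=(L\gd)^{-d}k_0(z/(L\gd))$. The density $f_0$ can be
transported radially to $f_1$ by moving each point at most $2\gd$. Hence
$\norm{f*k}_1\le2\gd\norm{\nabla k}_1\le C/L$, and $f*k$ contributes at most
$C/L$ to the left-hand side of \eqref{shell}.

The Fourier transform of $g:=f-f*k$ vanishes for $|\xi|\le1/(L\gd)$. By the
estimate for spheres, it is bounded by $C(L\gd)^{(d-1)/2}$. Since $X$ is
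measure-preserving, the same bound holds for the norm of the operator on
$L^2(\cS)$ with kernel $g(X(s)-X(s'))$. The operator with kernel $U_j$ has rank
at most $N$ and Hilbert--Schmidt norm at most $1$, so its trace norm is at most
$N^{1/2}\le C\gd^{-1/\gb}$. Thus \eqref{shell} implies
\[
 4^{-d}\le C/L+C\gd^{-1/\gb}(L\gd)^{(d-1)/2},
\]
with $C$ independent of $L$ and $\gd$. Since $1/\gb<(d-1)/2$, we obtain a
contradiction by letting first $\gd\to0$ and then $L\to\infty$.
\end{proof}

\begin{remark}
We have not determined the best constants in Theorem~\ref{T1}, the exact
growth of the number of terms in Example~\ref{E2}, or the position of the
critical exponent in Example~\ref{E3} within $[2/d,\,2/(d-1)]$. As is usual
for equivalence of graphons, the maps $\gf_j$ are required only to be
measurable, and we make no claim about their continuity.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG}
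Yu.~A. Brudnyi and M.~I. Ganzburg,
On an extremal problem for polynomials in $n$ variables.
\emph{Math. USSR-Izv.} \textbf{7} (1973), 345--356.

\bibitem{DR}
O. Davydov and F. Rabarison,
Approximation by sums of piecewise linear polynomials.
\emph{J. Approx. Theory} \textbf{185} (2014), 107--123.

\bibitem{Falconer}
K.~J. Falconer,
On the Hausdorff dimensions of distance sets.
\emph{Mathematika} \textbf{32} (1985), 206--212.

\bibitem{GLZ}
C. Gao, Y. Lu and H.~H. Zhou,
Rate-optimal graphon estimation.
\emph{Ann. Statist.} \textbf{43} (2015), 2624--2652.

\bibitem{Hoff}
P.~D. Hoff, A.~E. Raftery and M.~S. Handcock,
Latent space approaches to social network analysis.
\emph{J. Amer. Statist. Assoc.} \textbf{97} (2002), 1090--1098.

\bibitem{Janson}
S. Janson,
\emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}.
NYJM Monographs \textbf{4}, 2013.

\bibitem{JO}
S. Janson and S. Olhede,
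Can smooth graphons in several dimensions be represented by smooth graphons
on $[0,1]$? \texttt{arXiv}:2101.07587.

\bibitem{Kallenberg}
O. Kallenberg,
\emph{Foundations of Modern Probability}. 2nd ed., Springer, 2002.

\bibitem{KTV}
O. Klopp, A.~B. Tsybakov and N. Verzelen,
Oracle inequalities for network models and sparse graphon estimation.
\emph{Ann. Statist.} \textbf{45} (2017), 316--354.

\bibitem{Kolmogorov}
A.~N. Kolmogorov,
On the representation of continuous functions of many variables by
superposition of continuous functions of one variable and addition.
\emph{Dokl. Akad. Nauk SSSR} \textbf{114} (1957), 953--956.

\bibitem{Lovasz}
L. Lov\'asz,
\emph{Large Networks and Graph Limits}. Amer. Math. Soc., 2012.

\bibitem{SH}
J. Schmidt-Hieber,
The Kolmogorov--Arnold representation theorem revisited.
\emph{Neural Networks} \textbf{137} (2021), 119--126.

\bibitem{Stein}
E.~M. Stein,
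\emph{Harmonic Analysis}. Princeton Univ. Press, 1993.

\bibitem{Vitushkin}
A.~G. Vitushkin,
On Hilbert's thirteenth problem and related questions.
\emph{Russian Math. Surveys} \textbf{59} (2004), 11--25.

\bibitem{WO}
P.~J. Wolfe and S.~C. Olhede,
Nonparametric graphon estimation. \texttt{arXiv}:1309.5936.

\bibitem{Xu}
J. Xu,
Rates of convergence of spectral methods for graphon estimation.
\texttt{arXiv}:1709.03183.

\end{thebibliography}

\end{document}
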